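# Limits of approximation for optimal hypersurface decision trees: size is hard, depth is easy

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2025, He gave exact algorithms for optimal decision trees whose splitting rules are hypersurfaces of degree $M$ in $\mathbb R^D$. Their running time is exponential in the size or the depth of the tree. We ask how close to optimal a polynomial-time algorithm can come when $D$ and $M$ are fixed and the tree is not small.

For size, we settle the planar case. Suppose that $K$ conic splits classify a planar data set without error. A tree of size $O(K^2\log^2K)$ can be found in polynomial time. A tree of size $K^{2-\varepsilon}$ cannot, unless FPT = W[1], even if curves of any fixed degree may be used. In dimension $D$ the best achievable size is $K^{\Theta(D)}$, for hypersurfaces and hyperplanes alike.

For depth, the answer is the opposite. In every fixed dimension and degree, a memoized recursion finds in polynomial time a tree of depth $(1+\varepsilon)d$ that is at least as accurate as the best tree of depth $d$.

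## 1 Introduction

Decision trees are valued because a small tree can be read and checked. Richer splitting rules give smaller trees, so one would like to optimize over hyperplanes and polynomial hypersurfaces. He (2025a,b) developed a framework for this task. With $G=\binom{D+M}{D}-1$, his size-constrained algorithm takes time $O(N^{GK+1})$ for $N$ points and a fixed number $K$ of rules. His depth-constrained recursion takes time $N^{O(Gd)}$ for depth $d$. He argues that size constraints suit hypersurfaces better, and that memoization does little when there are many rules.

Exact optimization has been known to be hard since Hyafil and Rivest (1976). Approximation is also hard when the number of features is part of the input. This was shown for Boolean features by Hancock et al. (1996) and Koch et al. (2024), and for the size and depth of hyperplane trees by Grigni et al. (2000).

However, these results do not apply in fixed dimension, which is the setting for hypersurface trees. There, smallest axis-parallel trees can be computed in polynomial time (Kobourov et al., 2025). Computing smallest hyperplane trees is NP-hard in $\mathbb R^3$ (Goodrich et al., 1995; Das and Goodrich, 1997), but this leaves room for good approximations. One might expect them, because a nearly smallest *set* of rules separating the two classes can be found in polynomial time. We show that arranging rules into a small *tree* is much harder.

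Our contributions are as follows.

- **The exact size exponent in the plane.** For curves of any fixed degree $M\ge2$, the best size achievable in polynomial time is $K^{2\pm o(1)}$.
- **A linear size exponent in dimension $D$.** The best achievable size is $K^{\Theta(D)}$, also for hyperplanes. To our knowledge, these are the first polynomial-factor inapproximability results for decision trees in fixed dimension.
- **An approximation scheme for depth.** Memoization over polynomially many subsets of the data gives a $(1+\varepsilon)$-approximation of the depth with no loss of accuracy.

Section 2 states the results and Section 3 collects standard facts. Sections 4 and 5 develop the algorithmic and geometric tools. Sections 6 and 7 treat size and depth, and Section 8 concludes.

## 2 What can be asked of an efficient algorithm

### 2.1 Problem definitions

A *data set* $X$ consists of $N$ distinct points of $\mathbb Q^D$, each labelled 0 or 1. A *degree-$M$ rule* is a real polynomial $P$ of degree at most $M$. It sends $x$ left if $P(x)\ge0$ and right otherwise.

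A *degree-$M$ tree* has such a rule at each branch node and a label at each leaf. Its *size* is the number of branch nodes, and its *loss* is the number of misclassified points. A *chain* is a tree in which every branch node has a leaf as a child. We write $K_M(X)$ for the smallest size of a degree-$M$ tree with zero loss.

Throughout, $D$ and $M$ are constants, and $O(\cdot)$ may depend on them. The assumption FPT ≠ W[1] says that no algorithm decides whether a graph $\Gamma$ has a $\kappa$-clique in time $f(\kappa)|\Gamma|^{O(1)}$ with $f$ computable. It follows from the Exponential Time Hypothesis.

### 2.2 Main results

Define
$$
\alpha(D,M)=\begin{cases}\max\{2,\lceil D/3\rceil\}& \text{if } M\ge2,\ D\ge2,\\ \max\{2,\lceil\lfloor D/2\rfloor/3\rceil\}& \text{if } M=1,\ D\ge5.\end{cases}
$$

**Theorem 1** (Hardness of size). *Assume FPT ≠ W[1]. Fix $D,M$ as above and $0<\varepsilon<1$. No polynomial-time algorithm, given $X$ and $K$, distinguishes the following cases:*

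1. *A chain of at most $K$ rules of degree at most $\min(M,2)$ has zero loss on $X$.*
2. *$K_M(X)>K^{\alpha(D,M)-\varepsilon}$.*

*This holds even when $N\le K^{O(1)}$. In particular, for some $c>0$, $K_M(X)$ cannot be approximated within a factor $N^c$ in polynomial time.*

The next theorem follows from standard tools. It shows that Theorem 1 is tight in the plane, and tight up to a constant factor in the exponent elsewhere.

**Theorem 2** (Upper bound for size). *Given $X$ with $K=K_M(X)\ge2$, a degree-$M$ tree with zero loss and size $O((K\log K)^D)$ can be found in polynomial time.*

**Theorem 3** (Approximation scheme for depth). *Let $0<\varepsilon\le1$. Given $X$ and $d$, one can find a degree-$M$ tree of depth at most $(1+\varepsilon)d$ whose loss is at most that of every degree-$M$ tree of depth at most $d$. The running time is $N^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial in the input length.*

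## 3 Notations and auxiliary facts

Let $g=G+1$, and let $\phi(x)\in\mathbb R^g$ be the vector of all monomials of degree at most $M$. We write $\partial_\theta$ for the derivative in direction $\theta$. Logarithms have base 2.

A *slab* is a set $\{a\le\lambda(x)\le b\}$ with $\lambda$ linear. It is the single degree-2 rule $(\lambda-a)(b-\lambda)\ge0$.

A *condition* is an inequality $P\ge0$ or $P<0$ with $\deg P\le M$. A *term of width $k$* is a set defined by at most $k$ conditions. A *decision list* is a sequence of terms, each with a label. It gives a point the label of the first term containing it. A list of $K$ slabs followed by a default label is a chain of size $K$.

**Fact 1** (Blum, 1992). *A tree with $s$ leaves is equivalent to a decision list with $s$ terms of width $\log s$.*

Indeed, list the leaves by always visiting the smaller subtree first. For each leaf, keep only the conditions at which its path enters the subtree visited first.

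**Fact 2** (Pollack and Roy, 1993; Edelsbrunner et al., 1986). *Any $r$ polynomials of degree at most $M$ have $O(r^D)$ sign patterns on $\mathbb R^D$. Degree-$M$ rules induce $O(N^G)$ splits of $X$, and one rule for each split can be listed in polynomial time.*

**Fact 3** (Erdős and Rado, 1960). *Among more than $D!\,g^D$ distinct sets of a common size at most $D$, there are $g$ whose pairwise intersections are all equal.*

**Fact 4** (Brönnimann and Goodrich, 1995). *If an explicit set system of bounded VC-dimension has a hitting set of size $K\ge2$, then one of size $O(K\log K)$ can be found in polynomial time.*

**Fact 5** (Dobkin and Lipton, 1976; Meiser, 1993). *There is a constant $a=a(G)$ with the following property. For any $r\ge2$ affine functions on $\mathbb R^G$, some hyperplane tree of depth at most $a\log r$ has leaves on which each of the functions has constant sign.*

Through the embedding $\phi$, Fact 5 also holds for polynomials of degree at most $M$ and degree-$M$ trees.

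## 4 Algorithmic foundation

Our reductions start from an AND/OR graph problem.

**Definition 4** (Requirement system). A *requirement system* has items $1,\dots,n$. Each item $v$ has a list of *requirements*, which are nonempty sets of items greater than $v$. A set $U$ of items is *closed* if every requirement of every $v\in U$ meets $U$. A *solution* is a closed set containing item 1. The system is *binary* if each item has at most two requirements, each with at most two members.

For any set $U$ of items, let $\operatorname{core}(U)$ be the union of its closed subsets. It is the largest closed subset of $U$. Hence
$$\text{every } v\in U\setminus\operatorname{core}(U)\text{ has a requirement disjoint from }\operatorname{core}(U).\tag{1}$$

We need a gap larger than any prescribed power of the solution size. The proof uses the hash trees of Merkle (1987), opened as in Kilian (1992), with the universal hashing of Carter and Wegman (1979). For earlier hardness results on related monotone problems, see Alekhnovich et al. (2001) and Marx (2013).

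**Lemma 5** (Gap lemma). *Fix $\delta>0$. Given a graph $\Gamma$ and an integer $\kappa$, one can compute in time $f(\kappa)|\Gamma|^{O(1)}$ an integer $t$, larger than any prescribed constant, and a binary requirement system with between $t$ and $t^{O(1)}$ items, such that:*

- *(Yes) If $\Gamma$ has a $\kappa$-clique, some solution has at most $t^\delta$ items.*
- *(No) Otherwise, every solution has at least $t$ items.*

**Proof.** *Parameters.* By adding universal vertices, assume $\kappa=2^L$ with $L\ge1$. Let $\Delta\ge2$ be a power of two, to be chosen in terms of $\delta$. Take a power of two $\Lambda\ge\log|\Gamma|$, and put $\ell_j=\Lambda/\Delta^{L-j}$ for $0\le j\le L$. We choose $\Lambda$ large enough that
$$\ell_0\ge\Delta\log(2L\kappa^2\Lambda).\tag{2}$$
This is possible with $2^\Lambda\le f(\kappa)|\Gamma|^2$. Set $t=2^{\Lambda/4}$, and give the vertices distinct $\Lambda$-bit names.

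*Hash trees.* A *level-$j$ block* is a string of $\ell_j$ bits. A *level-$j$ hash* multiplies a block by a fixed element of $\mathrm{GF}(2^{\ell_j})$ and keeps the first $\ell_j/2$ bits. Two distinct blocks collide under a $2^{-\ell_j/2}$ fraction of the hashes. So on any set of at most $2^{\ell_j/4}$ blocks, some hash is injective. A *key* is a tuple $h=(h_0,\dots,h_{L-1})$ of hashes, one per level.

Let $x^0$ consist of $\kappa$ segments of $\Lambda$ bits. Given a key, form $x^{j+1}$ by cutting $x^j$ into level-$j$ blocks and applying $h_j$ to each. Then $x^L$ is a single block, the *top*. The hash of any other block occupies a fixed place in one block of the next level, its *parent*.

Let $b\in\{0,1\}^\Lambda$, and let $e$ be a pair of segment positions. An *opening* of $(h,b,e)$ assigns values to the level-0 blocks of these two segments and to all their ancestors, so that:

- the top is $b$;
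- the hash of each other assigned block appears in its place in the parent;
- the two segments name adjacent vertices.

The blocks assigned at level $j$ for one segment have $\max(\Lambda/2^j,\ell_j)$ bits in total. Hence an opening has at most $8\Lambda$ bits.

*The system.* A *transcript* $\pi$ is a sequence of blocks of levels below $L$, with total bit length $|\pi|\le2\Lambda$. Each transcript gives an item $\langle\pi\rangle$, and the empty transcript is item 1. If $|\pi|\ge\Lambda$, this item has no requirements. If $|\pi|<\Lambda$, we create the following items and requirements.

1. For each key $h$, the item $\langle\pi\rangle$ requires $\{\langle\pi,h,b\rangle: b\in\{0,1\}^\Lambda\}$.
2. For each pair $e$, the item $\langle\pi,h,b\rangle$ requires $\{\langle\pi,h,b,e,o\rangle: o\text{ is an opening of }(h,b,e)\}\cup\{\bot\}$.
3. For each non-top block $\beta$ of $o$, the item $\langle\pi,h,b,e,o\rangle$ requires $\{\langle\pi\beta\rangle\}$.

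Here $\bot$ is the first of $t$ extra items, each of which requires the next. The system is acyclic, so its items can be numbered as in Definition 4.

To count transcripts, suppose that level-$j$ blocks are drawn from a set of size at most $2^{\gamma\ell_j}/(2L)$. Then $\sum_\pi2^{-\gamma|\pi|}\le\sum_{i\ge0}2^{-i}=2$, so there are at most $2\cdot2^{2\gamma\Lambda}$ transcripts. Taking $\gamma=2$ shows that the system has size $2^{O(\Lambda)}$. It can be built in time $2^{O(\Lambda)}$.

*Yes case.* Let $x^0$ list a clique. Let $B_j$ be the set of blocks of $x^j$ over all keys. The string $x^j$ depends only on $h_0,\dots,h_{j-1}$, for which there are at most $2^{2\ell_j/\Delta}$ choices. By (2), $|B_j|\le2^{3\ell_j/\Delta}/(2L)$. So there are at most $2\cdot2^{6\Lambda/\Delta}$ transcripts over the sets $B_j$.

Take their items, together with the items for the true top and the true openings under every key. This is a solution. Its items and their requirements number $2^{O(\Lambda/\Delta)}$, with an absolute constant in the exponent.

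*No case.* Let $U$ be a solution. We may assume $\bot\notin U$. Suppose $\langle\pi\rangle\in U$ and $|\pi|<\Lambda$. Let $B_j$ now be the set of level-$j$ blocks $\beta$ with $\langle\pi\beta\rangle\in U$. We claim that $|B_j|>2^{\ell_j/4}$ for some $j<L$.

If not, choose a key with each $h_j$ injective on $B_j$. Then $U$ contains some $\langle\pi,h,b\rangle$, and an opening of $(h,b,e)$ for every $e$. All non-top blocks of these openings lie in the sets $B_j$. The openings agree on the top. By injectivity and downward induction on the level, they agree wherever they overlap. They therefore name $\kappa$ pairwise adjacent vertices, a contradiction.

By the claim and downward induction on $|\pi|$, whenever $\langle\pi\rangle\in U$, the set $U$ contains at least $2^{(\Lambda-|\pi|)/4}$ items $\langle\pi'\rangle$ with $\pi$ a prefix of $\pi'$. For the empty transcript this gives $|U|\ge t$.

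*Binary form.* Replace each requirement by a balanced binary tree of new items, each requiring the set of its children. Spread each list of requirements along a path of new items. A solution of the new system restricts to a solution of the old one. The Yes solution gains $O(\Lambda)$ items per requirement, so its size remains $2^{O(\Lambda/\Delta)}$. This is at most $t^\delta$ for large $\Delta$. ∎

## 5 Geometric foundation

Our data sets place a tiny copy of one labelled picture at every site of a grid. Consider a $w\times w$ grid. One slab serves a whole line of copies, so a picture that needs few slabs gives a tree of size about $w$. On the other hand, we will show that a tree with far fewer than $w^2$ leaves cannot use its curvature or its corners at every site. At some site, each of its terms looks like a union of parallel lines. The picture is designed so that few such terms can classify it only if the requirement system has a small solution.

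### 5.1 Decision lists are locally flat

**Definition 6** (Tangent direction). Let $T\subset\mathbb R^D$ be finite and $p\in T$. A vector $\theta$ is *tangent to $T$ at $p$* if $\partial_\theta F(p)=0$ for every polynomial $F$ of degree at most $M$ that vanishes on $T$.

The tangent vectors form a linear subspace. Equivalently, $\theta$ is tangent if $\partial_\theta\phi(p)$ lies in the span of $\phi(T)$.

**Lemma 7** (Local flatness). *Given finite $S,Z\subset\mathbb Z^D$ and an integer $t$ in unary, one can compute in polynomial time a set $\mathcal U\subset(0,\frac18)^D$ of rational offsets and a rational $\eta_0>0$ with the following property.*

*Let $0<\eta\le\eta_0$, and consider a decision list with at most $t$ terms of width $k\le t$. Then there is an offset $u\in\mathcal U$, and for each term $A$ a partition of $S$ into at most $(g^2k+1)^g$ classes, such that*
$$p+\eta(z+u)\in A\iff p+\eta(z'+u)\in A$$
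*whenever $p\in S$, $z,z'\in Z$, and $z'-z$ is tangent at $p$ to the class of $p$.*

**Proof.** The numbers $C,C',C''$ below depend only on $S,Z,t$ and are computable in polynomial time.

By Cramer's rule, there is $C\ge1$ with the following property. Let $T\subseteq S$, $p\in S$ and $\theta\in Z-Z$. If $\phi(p)$ or $\partial_\theta\phi(p)$ lies in the span of $\phi(T)$, then it is a combination of $\phi(T)$ whose coefficients have absolute values summing to at most $C$.

*Classes.* Fix a term $A$. Its polynomials have at most $gk$ partial derivatives $R$ of orders $0,\dots,M$. For each $R$, build a chain of subspaces of $\mathbb R^g$, starting with $V_0=0$. Let $b_j$ minimize $|R|$ among the sites $p\in S$ with $\phi(p)\notin V_{j-1}$, and let $V_j$ be spanned by $V_{j-1}$ and $\phi(b_j)$. The process stops after at most $g$ steps, and $|R(b_j)|$ is nondecreasing. Therefore
$$|R(b_j)|\le|R(p)|\le C|R(b_j)|\qquad\text{if }p\in S,\ \phi(p)\in V_j\setminus V_{j-1}.$$

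There are at most $g^2k$ subspaces in all. Put two sites in the same class if their images under $\phi$ lie in the same ones. A class is determined by the intersection of the subspaces containing its image, and at most $g$ of them suffice to produce that intersection. So there are at most $(g^2k+1)^g$ classes.

Within a class $T$, the values of each $|R|$ differ by a factor of at most $C$. Hence, if $\theta\in Z-Z$ is tangent to $T$ at $p$, then
$$|\partial_\theta R(p)|\le C\max_T|R|\le C^2|R(p)|.\tag{3}$$

*Rescaling.* For a polynomial $P$ of $A$, put $Q(z)=P(p+\eta z)$. Let $\|Q\|$ be the largest absolute value of its coefficients. The coefficient of $z^\nu$ is $\eta^{|\nu|}\partial^\nu P(p)/\nu!$ in $Q$, and $\eta^{|\nu|+1}\partial_\theta\partial^\nu P(p)/\nu!$ in $\partial_\theta Q$. So (3) gives $\|\partial_\theta Q\|\le C^2\eta\|Q\|$. Integrating along $\theta=z'-z$, we obtain
$$|Q(z'+u)-Q(z+u)|\le C'\eta\|Q\|\qquad\text{for all }u\in[0,1]^D.\tag{4}$$

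*Offsets.* Let $m=gt^2|S||Z|$. Let $\mathcal U$ consist of the points
$$\tfrac18\big(\tau,\tau^{M+1},\dots,\tau^{(M+1)^{D-1}}\big),\qquad \tau=\tfrac1{m+1},\dots,\tfrac m{m+1}.$$
On this curve the $g$ monomials are nonzero multiples of distinct powers of $\tau$. By Descartes' rule of signs, for fixed $z$, no nonzero polynomial of degree at most $M$ vanishes at $g$ of the points $z+u$. By Cramer's rule, there is $C''$ such that among any $g$ of these points, one satisfies
$$|Q(z+u)|\ge\|Q\|/C''.\tag{5}$$

So each triple $(P,p,z)$ violates (5) for at most $g-1$ offsets. There are at most $t^2|S||Z|$ triples, so one offset satisfies (5) for all of them. Take $\eta_0=1/(2C'C'')$. By (4) and (5), $Q(z+u)$ and $Q(z'+u)$ have the same sign. ∎

A *picture* is a finite set $Z\subset\mathbb Z^D$ in which some points are labelled. Its *blow-up over $S$* is the data set
$$X=\{p+\eta(z+u):p\in S,\ z\in Z\text{ labelled},\ u\in\mathcal U\},$$
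where each point inherits the label of $z$. We always choose $\eta\le\eta_0$ with $\eta(\|z\|_\infty+1)\le1/100$ for all $z\in Z$. Then distinct triples $(p,z,u)$ give distinct points.

**Lemma 8** (Slabs survive blow-up). *Suppose that a chain of $r$ slabs classifies the labelled points of $Z$ correctly. Suppose that each slab uses an integer linear form $\lambda$ with $\|\lambda\|_1\le3$ and $|\lambda(S)|\le w'$. Then a chain of at most $rw'$ slabs, using the same forms, has zero loss on $X$.*

**Proof.** Write a slab as $a\le\lambda\le b$, where we may assume $a,b\in\lambda(Z)$. Replace it by the slabs
$$\mu+\eta(a-\tfrac12)\le\lambda(x)\le\mu+\eta(b+\tfrac12),\qquad\mu\in\lambda(S).$$
Since $|\lambda(u)|<\frac12$ and $\eta$ is small, these contain exactly the data points with $a\le\lambda(z)\le b$. ∎

### 5.2 Tangent directions in two kinds of grid

**Lemma 9** (The planar lattice). *There is a computable $H=w^{O(1)}$ such that every $T\subseteq\{1,\dots,w\}^2$ has, at all but $O(1)$ of its points, a nonzero tangent vector $\theta\in\mathbb Z^2$ with $\|\theta\|_\infty\le H$.*

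**Proof.** By Cramer's rule, the polynomials of degree at most $M$ vanishing on $T$ have a basis with integer coefficients of size $w^{O(1)}$. If the gradients of this basis at $p$ span $\mathbb R^2$, then $p$ is a nondegenerate common zero of two basis elements. By Bézout's theorem, there are at most $g^2M^2$ such points. At any other point, rotate a nonzero gradient by a right angle, or take $(1,0)$ if all the gradients vanish. ∎

Call a grid $S=\Omega_1\times\dots\times\Omega_D\subset\mathbb Z^D$ *generic* if the following holds for every nonempty set $I$ of coordinates. No nonzero polynomial of degree at most $M$ in the variables $x_I$ vanishes at $g$ points of $\prod_{i\in I}\Omega_i$ that differ pairwise in every coordinate.

A generic grid of side $w$ can be computed in time $w^{O(1)}$. Treat its $Dw$ values as unknowns. Distinctness and genericity follow from the nonvanishing of $w^{O(1)}$ nonzero polynomials of bounded degree, namely differences and interpolation determinants. Fix the unknowns one at a time, avoiding the $w^{O(1)}$ values that would make one of these polynomials identically zero.

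A *pin* is a pair $(J,a)$, where $J$ is a set of coordinates and $a\in\prod_{i\in J}\Omega_i$. A site $p$ *matches* it if $p_J=a$.

**Lemma 10** (Generic grids). *Suppose that $S$ in Lemma 7 is a generic grid and $k\ge1$. Then each term $A$ has a set of $O(k^g)$ pins with the following property. Every site $p$ matches one of them, say $(J,a)$, such that whether $p+\eta(z+u)\in A$ depends only on $z_J$, for $z\in Z$.*

**Proof.** Fix a class $T$ of $A$. Call a pin *valid* if every polynomial of degree at most $M$ vanishing on $T$ vanishes on the flat $\{x_J=a\}$. Regard a pin as the set of pairs $(i,a_i)$, and take the inclusion-minimal valid pins.

Each $p\in T$ is itself a valid pin, so it matches a minimal one $(J,a)$. Every vector supported outside $J$ is then tangent to $T$ at $p$. By Lemma 7, membership in $A$ depends only on $z_J$.

It remains to show that there are $O(1)$ minimal pins per class. Suppose that more than $D!\,g^D$ of them share the same $J$. By Fact 3, there is a nonempty $I\subseteq J$ such that $g$ of them agree on $J\setminus I$ and differ pairwise in every coordinate of $I$.

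Take a polynomial of degree at most $M$ vanishing on $T$. Fix $x_{J\setminus I}$ to the common values, and fix the coordinates outside $J$ arbitrarily. By genericity, the resulting polynomial in $x_I$ is zero. So the common part of the $g$ pins is valid, contradicting minimality. ∎

## 6 Complexity of size-constrained trees

Fix a small rational $\delta>0$, and take the system and the integer $t$ from Lemma 5. We assume that $t$ is large in terms of $D,M,\delta$.

### 6.1 Curves in the plane

**Proposition 11.** *Let $w=\lfloor t^{1/2}\rfloor$. One can construct a planar data set in time $t^{O(1)}$ with the following properties. In the Yes case, a chain of $O(t^\delta w)$ slabs has zero loss. In the No case, every degree-$M$ tree with zero loss has more than $w^{2-\delta}$ leaves.*

**Proof.** Add two items at the front, so that 1 requires $\{2\}$, 2 requires $\{3\}$, and 3 is the old first item. In the No case, every closed set containing one of $1,2,3$ has at least $t$ items.

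Let there be $n$ items and $m\le2n$ requirements. Number the requirements by the even integers $e=2,4,\dots,2m$. Requirement $e$ belongs to an item $v(e)$ and has members $v_1(e),v_2(e)$, which may be equal.

*Walls.* Take $H$ from Lemma 9, and put
$$B=12(m+H),\qquad W=nB,\qquad y_v=3W+vB.$$
The *upper walls* are the following coloured lines, which have requirements of their own.

- For each item $v$, the line $F_v$ given by $y=y_v$ has colour 1. It requires $\{F_{e,1},F_{e,2}\}$ for each requirement $e$ of $v$.
- For each $e$ and $\sigma\in\{1,2\}$, the line $F_{e,\sigma}$ given by $y=y_{v(e)}+\sigma(x+e)$ has colour 0. It requires $\{F_{v_\sigma(e)}\}$.

The *lower walls* are their reflections through the origin, with colours exchanged and requirements reflected. The *roots* are $F_1,F_2,F_3$ and their reflections. Order the walls so that each precedes the members of its requirements.

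There are at most $10n$ walls, and they are distinct lines with even intercepts. In the band $|x|\le W$, the upper walls satisfy $0<y\le7W$. So they do not meet the lower walls there.

*The picture.* Let $Z$ be the set of lattice points with
$$|x|\le W,\qquad |y|\le7W+(t+1)(2WH+1).$$
The *side* of a point is 1 if $x>0$, and 0 otherwise. Give $z\in Z$ the label $c$ if both of the following hold.

1. The point $z$ has side $c$ or lies on a root of colour $c$.
2. Every wall of colour $1-c$ through $z$ has a requirement all of whose walls pass through $z$.

No point gets two labels. If a labelled point lies on a wall, the second condition forces its label to be the colour of the last wall through it. Otherwise its label is its side.

Let $X$ be the blow-up of $Z$ over $S=\{1,\dots,w\}^2$.

*Three supplies of labelled points.* The wall $F_{e,\sigma}$ meets horizontal upper walls only in columns $x\equiv-e\pmod{B/2}$. These residues are distinct for distinct $e$. We use this in (A) and (B); the lower walls are symmetric.

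**(A)** *For a wall of colour $c$ and any requirement of it, some point with label $1-c$ lies on that wall, on the walls of the requirement, and on no other wall.*

For $F_v$ and its requirement $e$, take $(-e,y_v)$, which has side 0. For $F_{e,\sigma}$, take its crossing with $F_{v_\sigma(e)}$. There $x=-e+(v_\sigma(e)-v(e))B/\sigma$ is an integer in $[1,W]$. The only other wall that could pass through this crossing is $F_{e,3-\sigma}$, but that wall meets $F_{e,\sigma}$ only at $x=-e$.

**(B)** *For each $c$, every column of $Z$ contains a point with label $c$ whose only wall is a root.*

In a given column, at most two slanted upper walls meet horizontal ones. So one of the three upper roots is met by no other wall there.

**(C)** *Let $\ell$ be a non-vertical line through a lattice point, with an integer direction whose entries are at most $H$ in absolute value. On each side of the band, $\ell$ contains a lattice point lying on no wall except possibly $\ell$ itself.*

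Indeed, $\ell$ has at least $\lfloor W/H\rfloor\ge12n$ lattice points on each side.

*Yes case.* Let $U$ be a solution with at most $t^\delta+2$ items. Select $F_v$ for each $v\in U$. For each requirement $e$ of such an item, select one $F_{e,\sigma}$ with $v_\sigma(e)\in U$. Add the reflections. This gives a closed set of $O(t^\delta)$ walls containing all the roots.

Test the selected walls from last to first, each predicting its colour. Then predict by side. Consider a point with label $c$. If it lies on a selected wall, the last such wall has colour $c$, by closedness and the second labelling condition. Otherwise it lies on no root, so its side is $c$.

The forms $x$, $y$, $y-x$ and $y-2x$ each take at most $3w$ values on $S$. Lemma 8 gives the required chain.

*No case.* Suppose that a tree with $s\le w^{2-\delta}$ leaves has zero loss. Convert it to a decision list of width $k=\log t$ by Fact 1, and apply Lemmas 7 and 9. Over all terms and classes, Lemma 9 has $O(sk^g)<w^2$ exceptional sites. Choose a site $p$ that is not exceptional, and pull the list back along $z\mapsto p+\eta(z+u)$.

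The resulting list classifies the labelled points of $Z$ correctly. Moreover, each term $A$ has a nonzero integer direction $\theta_A$, with $\|\theta_A\|_\infty\le H$, such that membership in $A$ is constant on the points of $Z$ along each line parallel to $\theta_A$.

*Mark* a wall with intercept $\beta$ if it is parallel to $\theta_A$ for some term $A$ that contains $(0,\beta)$ but not $(0,\beta+1)$. In that case some polynomial of $A$, not identically zero on the line $x=0$, has a root there with $y\in[\beta,\beta+1]$. Since intercepts are even, each term marks at most $Mk$ walls. So the set $U$ of marked walls has fewer than $t$ elements.

It follows that $\operatorname{core}(U)$ contains no root. Otherwise, its horizontal walls in the same half would give a closed set of fewer than $t$ items containing one of $1,2,3$.

Call a labelled point *blocked* if it lies on no wall of $\operatorname{core}(U)$. Let $z$ be blocked with label $c$, and let $A$ be the first term containing it. We find a blocked point $z'\in A$ with label $1-c$. Let $\ell$ be the line through $z$ with direction $\theta_A$.

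- If $\ell$ is vertical, use (B).
- If $\ell$ is non-vertical and is not a wall of colour $c$, use (C) on side $1-c$. The only possible wall through $z'$ is $\ell$. It passes through $z$, so it is not in the core.
- If $\ell$ is an unmarked wall of colour $c$, then $A$ also contains the points of $Z$ on $\ell+(0,1)$. This line has odd intercept, so it is not a wall. Apply (C) to it on side $1-c$.
- If $\ell$ is a marked wall of colour $c$, it lies in $U\setminus\operatorname{core}(U)$. By (1), it has a requirement disjoint from the core. Use (A) for this requirement.

In every case, either $z'$ has $|y|\le7W$, or its height differs from that of $z$ by at most $2WH+1$. Starting from a point given by (B), we can therefore repeat this step $s\le t$ times without leaving $Z$.

The term $A$ predicts $c$ and $z'$ has label $1-c$. So the first term containing $z'$ is strictly earlier than $A$. We obtain $s+1$ distinct terms, a contradiction. ∎

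### 6.2 Higher dimensions

**Proposition 12.** *Let $w=\lfloor t^{1/D}\rfloor$. One can construct a data set in $\mathbb R^D$ in time $t^{O(1)}$ with the following properties. In the Yes case, a chain of $O(t^\delta w)$ axis-parallel slabs has zero loss. In the No case, every degree-$M$ tree with zero loss has more than $w^{\lceil D/3\rceil-\delta}$ leaves.*

**Proof.** Put $\rho=\lceil D/3\rceil-1$, so that $D\ge3\rho+1$. Let the system have $n$ items.

*The picture.* A *symbol* is a pair $(v,c)$ of an item and a colour $c\in\{0,1\}$. Let $S'$ be a generic grid of side $2n$, and identify the values of each coordinate with the symbols. A *word* is a pair $(q,b)\in S'\times\{0,1\}^D$. It *shows* the symbol $q_i$ in coordinate $i$ if $b_i=1$.

Give a word the label $c$ if both of the following hold.

1. It shows $(1,c)$.
2. Whenever it shows $(v,1-c)$, the item $v$ has a requirement such that $(v',c)$ is shown for every member $v'$.

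The largest item shown then appears only with colour $c$, so no word has two labels.

Apply Lemma 7 to $S'$ and $\{0,1\}^D$, obtaining offsets $\mathcal U'$ and a scale $\eta'\le1/200$. Let $Z$ consist of all points $q+\eta'(b+u')$ with $u'\in\mathcal U'$, labelled as the word $(q,b)$. Multiplying by a common denominator makes $Z$ integral, and we suppress this rescaling. Let $X$ be the blow-up of $Z$ over a generic grid $S$ of side $w$.

*Yes case.* On $Z$, the test "coordinate $i$ shows $(v,c)$" is an axis-parallel slab. Let $U$ be a solution with at most $t^\delta$ items. For each $v\in U$ in decreasing order, perform its $2D$ tests, each predicting its colour.

A word with label $c$ shows item $1\in U$. Let $v$ be the largest item of $U$ that it shows. If it showed $(v,1-c)$, it would show a whole requirement of $v$, and hence a larger item of $U$. So the first successful test predicts $c$. Lemma 8 gives the required chain.

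*No case.* Suppose that a tree with $s\le w^{\rho+1-\delta}$ leaves has zero loss. Note that $s\le tw^{-\delta}$. Convert it to a list of width $k=\log t$, and apply Lemma 10 to $S$ and $Z$.

There are $O(sk^g)<w^{\rho+1}$ pins in total. A pin on more than $\rho$ coordinates is matched by at most a $w^{-\rho-1}$ fraction of the sites. So some site $p$ matches no such pin. Pull the list back along $z\mapsto p+\eta(z+u)$. It now classifies the labelled points of $Z$ correctly, and on $Z$ each term depends on at most $\rho$ coordinates.

Apply Lemma 10 to this new list, with $S'$ and $\{0,1\}^D$. Fix the resulting offset $u'$, and identify each word with its point $q+\eta'(b+u')$. Let $U$ be the set of items occurring in the new pins. Then $|U|=O(sk^g)<t$, so $1\notin\operatorname{core}(U)$.

Call a labelled word *blocked* if it shows no item of $\operatorname{core}(U)$. A word showing only $(1,0)$ is blocked. Choose a blocked word $(q,b)$ whose first term $A$ is as early as possible, and let $c$ be its label. Let $J$ be a set of at most $\rho$ coordinates that determines membership in $A$. Let $(J',q_{J'})$ be the pin that Lemma 10 gives for $A$ at $q$.

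First set $b_i=0$ for all $i\notin J'$. The word stays in $A$, and every item still shown lies in $U\setminus\operatorname{core}(U)$. For each symbol $(v,c)$ still shown in a coordinate of $J$, use (1) to choose a requirement of $v$ disjoint from the core. These requirements have at most $2\rho$ members altogether.

There are at least $2\rho+1$ coordinates outside $J$. Overwrite them so that they show these members with colour $1-c$, the symbol $(1,1-c)$, and nothing else. The word is still in $A$. It is blocked and has label $1-c$. Since $A$ predicts $c$, an earlier term must contain it. This contradicts the choice of $(q,b)$. ∎

### 6.3 Proof of Theorem 1

Let $M\ge2$. Use Proposition 11 with $\beta=2$, or Proposition 12 with $\beta=\lceil D/3\rceil$, whichever gives the larger $\beta$. Planar data can be placed in $\mathbb R^D$ by adding zero coordinates.

Put $K=\lfloor w^{1+2D\delta}\rfloor$. In the Yes case the chain has at most $K$ rules. In the No case, $K_M(X)>w^{\beta-\delta}-1$. This exceeds $K^{\beta-\varepsilon}$ when $\delta$ is small and $t$ is large. The input length is $t^{O(1)}=K^{O(1)}$. A polynomial-time algorithm distinguishing the cases would therefore decide $\kappa$-clique in time $f(\kappa)|\Gamma|^{O(1)}$.

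For $M=1$, start from the constructions for degree 2. Lift the planar data to $\mathbb R^5$ by
$$(x,y)\mapsto(x,y,x^2,xy,y^2).$$
Alternatively, take Proposition 12 in dimension $\lfloor D/2\rfloor$ and lift by $x\mapsto(x_i,x_i^2)_i$. In both cases the slabs of the Yes chain become halfspaces. Every hyperplane tree on the lifted data pulls back to a degree-2 tree on the original data. So the gaps are preserved.

Finally, $\varepsilon=\frac12$ gives a gap of at least $K^{1/2}\ge N^c$ for some $c>0$. ∎

### 6.4 Proof of Theorem 2

Take the rules listed by Fact 2 as a ground set. For each pair of data points with different labels, form the set of rules that separate the pair. The rules of an optimal tree give a hitting set of size at most $K$.

On any $r$ rules, the trace of such a set is determined by the sign patterns of two points. So there are $O(r^{2D})$ traces, and the VC-dimension is bounded. Fact 4 gives a hitting set of $r=O(K\log K)$ rules.

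Split the data recursively by any of these rules that leaves both sides nonempty. When no such rule remains, each leaf has a single label. Distinct leaves contain points with distinct sign patterns. By Fact 2, there are $O(r^D)$ leaves. ∎

## 7 Complexity of depth-constrained trees

Memoization is expensive because the data at depth $d$ may need $d$ conditions to describe. We insert a few extra levels that shorten this description. Doing so duplicates subtrees, which can greatly increase the size but barely changes the depth.

Let $\mathcal F_m$ be the family of subsets of $X$ cut out by at most $m$ conditions. Call a tree *$m$-simple* if the data reaching each node form a member of $\mathcal F_m$.

**Lemma 13** (Short descriptions suffice). *For $0<\varepsilon\le1$ there is $m=O(\varepsilon^{-1}\log(2/\varepsilon))$ with the following property. Every degree-$M$ tree $T$ of depth at most $d$ agrees on $X$ with an $m$-simple degree-$M$ tree of depth at most $(1+\varepsilon)d$.*

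**Proof.** Take $a$ from Fact 5. Choose $r=O(\varepsilon^{-1}\log(2/\varepsilon))$ so that $h=\lceil a\log(2r)\rceil\le\varepsilon r$.

We build the new tree in phases. A phase starts at a node whose data belong to $\mathcal F_h$ and all reach the same node of $T$. Copy the next $r$ levels of $T$ below that node. At each unfinished node, the data now have the form $X\cap A$, where $A$ is a term of width $h+r\le2r$. Attach the tree of Fact 5 for the polynomials of $A$.

Let $C$ be the region of a leaf of this attached tree, defined by its own path of at most $h$ conditions. Either $C\subseteq A$ or $C\cap A=\emptyset$. So the data at that leaf are $X\cap C$ or the empty set, and both belong to $\mathcal F_h$. Start the next phase there.

Predictions on $X$ are unchanged. The data at every node belong to $\mathcal F_{r+2h}\subseteq\mathcal F_{3r}$. The depth is at most $d+h\lfloor d/r\rfloor\le(1+\varepsilon)d$. Take $m=3r$. ∎

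**Proof of Theorem 3.** We may assume $d\le N$. Let $rs$ be the rules listed by Fact 2. The family $\mathcal F_m$ has $N^{O(m)}$ members and can be listed from $rs$. We restrict the depth recursion of He (2025a) to this family:
$$
\begin{aligned}
\mathit{odt}_m(0,Y)&=DL(Y),\\
\mathit{odt}_m(j,Y)&=\mathit{min}_E\Big(\{DL(Y)\}\cup\big\{DN\big(\mathit{odt}_m(j-1,Y^+),P,\mathit{odt}_m(j-1,Y^-)\big):P\in rs,\ Y^\pm\in\mathcal F_m\big\}\Big).
\end{aligned}
$$
Here $DL(Y)$ is a leaf with the majority label of $Y$, and $DN$ builds a branch node. The sets $Y^\pm$ are the parts into which $P$ splits $Y$, and $\mathit{min}_E$ selects a tree of least loss.

The loss is additive over subtrees. By induction, $\mathit{odt}_m(j,Y)$ has least loss on $Y$ among trees of depth at most $j$ whose nodes all receive members of $\mathcal F_m$. Store one entry for each pair $(j,Y)$, and return $\mathit{odt}_m(\lfloor(1+\varepsilon)d\rfloor,X)$. Lemma 13 gives the bound on the loss, and the size of the table gives the running time. ∎

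## 8 Conclusion

Size and depth constraints lead to similar exact algorithms, but they behave very differently under approximation. Depth admits an approximation scheme in every fixed dimension and degree. For size, no polynomial-time method avoids a polynomial loss in the cases covered by Theorem 1, unless FPT = W[1]. For curves in the plane, the best exponent is already attained by finding a small separating set of rules and applying them in any order.

Three questions remain open. For $D\ge3$, we have determined the size exponent only up to a constant factor. Our lower bound for hyperplanes starts at $D=5$, and says nothing about smaller dimensions. Finally, we do not know whether Theorem 1 holds under the weaker assumption P ≠ NP.
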